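\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\journal{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{Accuracy and Conditioning of Shallow Gaussian and Tanh Networks: Polynomial Bounds and Their Necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study the smallest Gram condition number that a shallow Gaussian, tanh, or tanh-difference network can have at a given accuracy. On every bounded Lipschitz domain in $\R^d$, $d\ge2$, we construct $N$ target-independent features with a common scale that attain the optimal approximation order for $H^s$ and have condition number $O(N^{2s/d+6})$. The known bound for prescribed Gaussian and tanh-difference families of optimal order is $\exp(CN^{2/d}/\log N)$. Conversely, every common-scale family of optimal $L^2$ order has condition number at least of order $N^{c(1+s)}$, for all directions, offsets, and diagonal preconditioners. For analytic targets, the logarithm of the best common-scale condition number at error $\delta$ is comparable to $\log(1/\delta)$, from algebraic to spectral accuracy. Finally, for tanh networks with unrestricted hidden weights and $L^2$ condition number $\kappa$, the worst-case error for analytic targets is at least $\exp(-C\log^{d+3}(2N\kappa))$. Thus no shallow tanh network combines spectral convergence with polynomial conditioning.
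\end{abstract}
\begin{keyword}
Gram matrix \sep condition number \sep shallow neural network \sep ridge function \sep stability barrier \sep Sobolev approximation
\MSC[2020] Primary 65F35 \sep Secondary 41A30, 41A46, 68T07
\end{keyword}
\end{frontmatter}
\tableofcontents

\section{Introduction}
This paper asks how ill-conditioned an accurate shallow network has to be. We work on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, with ridge features $\sigma((\omega\cdot x-b)/\eps)$. The activation is the Gaussian, the hyperbolic tangent, or the tanh difference. No grid of hidden parameters is fixed in advance. We minimize the condition number of the continuous Gram matrix over feature families of given size and accuracy, and we bound this minimum from both sides.

Networks with fixed hidden parameters are the trial spaces of extreme learning machines and random feature methods \cite{HZS,CCEY}. With suitable parameters they attain optimal Sobolev approximation orders \cite{Mhaskar,Petrushev,FuWang,LiMaoXu}. Their linear systems, however, become numerically singular at small widths \cite{MaoXuXu}.

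Bi and Deng \cite{BD1} give explicit Gaussian and tanh-difference families with a common scale whose $H^m$ error on the unit ball of $H^s$ is $O(N^{-(s-m)/d})$. In \cite{BD2}, the starting point of this work, they bound the Gram condition numbers of such families by
\[
 \exp\bigl(CN^{2/d}/\log(N+2)\bigr),
\]
and they show that this order is attained on suitable ellipsoids. Their estimates concern particular parameter grids. They leave open whether a different choice could be equally accurate and much better conditioned, and whether accuracy itself forces any ill-conditioning. For general trial spaces it does not: finite element bases of any fixed degree have bounded mass-matrix condition numbers on quasi-uniform meshes.

For $\mathrm{ReLU}^k$ features with quasi-uniform parameters, the mass matrix has condition number of order $N^{2s/d}$, where $s=(d+2k+1)/2$ is the saturation order. This is proved on spheres in \cite{LMXsphere}. The paper \cite{LMXdomain} treats localized neurons on domains and also bounds the error from below in terms of the parameter separation. These are the closest trade-off results for networks. They use the algebraic Fourier decay of $\mathrm{ReLU}^k$, which analytic activations do not have. For Fourier and tanh features, Ming and Yu \cite{MingYu} prove ill-conditioning of collocation matrices when the weights lie in a bounded window.

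In kernel interpolation, Schaback's uncertainty relation \cite{Schaback95,Schaback22} connects the error at a point with the smallest eigenvalue of the matrix enlarged by that point. Its analogue here says that a family becomes ill-conditioned once a well-approximated target is appended to it. We need a near dependence within the family itself. The impossibility theorem of Platte, Trefethen, and Kuijlaars \cite{PTK} is similar in spirit to our lower bounds, but it concerns recovery from equispaced samples.

In computations, ill-conditioning is handled by truncating singular values \cite{AHP,BD1} or by filtering features with a rank-revealing factorization \cite{GuEisenstat,vBDM}. Our upper bound applies the volume criterion behind these factorizations to a continuous dictionary, and it tracks the number of retained features together with their accuracy. The lower bounds require new arguments and occupy most of the paper.

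The results are as follows.
\begin{enumerate}
\item For every $s>m$, the optimal $H^m$ approximation order is attained by common-scale families whose raw and column-normalized condition numbers are $O(N^{2s/d+6})$. A polynomial bound can also be reached by deleting columns from the families of \cite{BD1}.
\item The exponent must grow linearly in $s$. Every common-scale family of optimal $L^2$ order has condition number at least of order $N^{c(1+s)}$, with $c>0$ independent of $s$. For analytic targets, the best condition number at error $\delta$ lies between two fixed powers of $1/\delta$.
\item For tanh networks with arbitrary hidden weights, an error $\exp(-N^a)$ on a class of analytic functions forces an $L^2$ condition number of at least $\exp(cN^{a/(d+3)})$ for large $N$.
\end{enumerate}
The lower bounds assume nothing about the separation of the parameters or the size of the weights, and they hold after any rescaling of the columns. In the second item, the two bounds match up to a constant factor in $\log\kappa$. We do not determine that factor, and we do not claim that the exponent in the third item is sharp.

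Section~\ref{sec:main} states the theorems, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:test} constructs the test functions that are used for a common scale in Section~\ref{sec:common} and for arbitrary weights in Section~\ref{sec:arbitrary}. Section~\ref{sec:orders} combines the estimates.

\section{Ridge families and the main theorems}\label{sec:main}

\subsection{Ridge families}
Fix $d\ge2$, a nonempty bounded Lipschitz domain $\Omega\subset\R^d$, an integer $m\ge0$, and one activation $\sigma$ among
\[
 \sigma_G(t)=e^{-t^2},\qquad \sigma_T(t)=\tanh t,\qquad
 \sigma_D(t)=\tanh(t+1)-\tanh(t-1).
\]
A \emph{family} is a finite, linearly independent list $G=(g_1,\ldots,g_N)$ of features
\[
 g_j(x)=\sigma\!\left(\frac{\omega_j\cdot x-b_j}{\eps_j}\right),
 \qquad \omega_j\in\mathbb S^{d-1},\quad b_j\in\R,\quad \eps_j>0.
\]
It has a \emph{common scale} if all $\eps_j$ are equal. We write $V(G)$ for its complex span and $V_c=\sum_jc_jg_j$.

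\subsection{Gram matrices and approximation errors}
Let $\langle\cdot,\cdot\rangle_m$ be the full $H^m(\Omega)$ inner product, linear in its first argument. Distances are measured in its norm $\|\cdot\|_m$. Denote the Gram matrix of $G$ by $H$, and that of the normalized features $g_j/\|g_j\|_m$ by $\widetilde H$. With $\kappa_2$ the spectral condition number, put
\[
 \kappa_*(G)=\inf\{\kappa_2(DHD):D\text{ is positive and diagonal}\}.
\]
Upper bounds will be proved for $H$ and $\widetilde H$, and lower bounds for the smaller quantity $\kappa_*$.

For a class $\mathcal F\subset H^m(\Omega)$, define the worst-case error and the best common-scale condition number by
\begin{align*}
 \delta(G;\mathcal F)&=\sup_{u\in\mathcal F}\dist(u,V(G)),\\
 K(\mathcal F;N,\delta)&=\inf\{\kappa_*(G):G\text{ has a common scale},\ \#G\le N,\ \delta(G;\mathcal F)\le\delta\}.
\end{align*}
We use two classes. The first is the unit ball $\mathcal U_s$ of $H^s(\Omega)$. The second, $\mathcal A$, consists of the functions that are holomorphic and bounded by one on a fixed bounded open neighborhood of $\overline\Omega$ in $\C^d$. Both are treated through the plane waves $e_\xi(x)=e^{\ii\xi\cdot x}$ and the error
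\[
 E(G;M)=\sup_{|\xi|\le M}\dist(e_\xi,V(G)).
\]
Constants $c,C>0$ may depend on $\Omega$, $d$, $m$, $\sigma$, and the neighborhood that defines $\mathcal A$. They depend on $s$ only when a subscript says so.

\begin{theorem}[Polynomial upper bound]\label{thm:upper}
Let $s>m$. For every $N\ge1$ there is a common-scale family $G$ with at most $N$ features such that
\[
 \delta(G;\mathcal U_s)\le C_sN^{-(s-m)/d},\qquad
 \max\{\kappa_2(H),\kappa_2(\widetilde H)\}\le C_sN^{2s/d+6}.
\]
\end{theorem}

\begin{theorem}[Lower bound for a common scale]\label{thm:common}
Let $G$ be any common-scale family with $N$ features, and put $L=\log(2N\kappa_*(G))$. Then
\[
 E(G;CL)\ge e^{-CL}.
\]
\end{theorem}

\begin{theorem}[Lower bound for arbitrary tanh weights]\label{thm:arbitrary}
Let $\sigma=\sigma_T$ and $m=0$. Let $G$ be any family with $N$ features, and put $L=\log(2N\kappa_*(G))$. Then
\[
 E(G;CL^4)\ge\exp(-CL^{d+3}).
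\]
\end{theorem}

\begin{corollary}[Growth of the best condition number]\label{cor:orders}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m=0$ and $s>0$. If $a$ is sufficiently large in terms of $s$, then for all $N\ge1$,
\[
 c_{s,a}N^{c(1+s)}\le K(\mathcal U_s;N,aN^{-s/d})\le C_sN^{2s/d+6}.
\]
For general $m<s$ and error $aN^{-(s-m)/d}$, the same upper bound holds, and the lower bound is $c_{s,a}N^{c(s-m)-1}$.
\item[(ii)] If $\exp(-cN^{1/d})\le\delta\le(2N)^{-C}$, then
\[
 \delta^{-c}\le K(\mathcal A;N,\delta)\le\delta^{-C}.
\]
\item[(iii)] For $\sigma=\sigma_T$ and $m=0$, every family with $N$ features satisfies
\[
 \delta(G;\mathcal A)\ge\exp\bigl(-C\log^{d+3}(2N\kappa_*(G))\bigr).
\]
\end{enumerate}
\end{corollary}

Translations and dilations preserve the classes of families considered here. They change norms, frequencies, and condition numbers only by fixed factors. We therefore assume in the proofs that
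\begin{equation}\label{eq:normalization}
 B_4\subset\Omega\subset B_R,
\end{equation}
where $B_r$ is the open ball of radius $r$ about the origin. We use the Fourier transform $\widehat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}\dd x$ and call the support of $\widehat f$ the spectrum of $f$. For $n\ne0$,
\begin{equation}\label{eq:transforms}
 \widehat\sigma_G(n)=\sqrt\pi e^{-n^2/4},\quad
 \widehat\sigma_T(n)=\frac{-\ii\pi}{\sinh(\pi n/2)},\quad
 \widehat\sigma_D(n)=\frac{2\pi\sin n}{\sinh(\pi n/2)}.
\end{equation}
The function $\sinc z=(\sin z)/z$ has spectrum $[-1,1]$ and satisfies
\begin{equation}\label{eq:sinc}
 |\sinc z|\le e^{|\im z|}\min\{1,1/|z|\}.
\end{equation}

\subsection{Proof outline}
The argument has four parts.
\begin{enumerate}
\item For the upper bound, we select features of nearly maximal penalized volume. Their span is close to every feature of the same scale, and each of them is separated from the span of the others.
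\item For the lower bounds, we regard a test function on $\Omega$ as a function of the parameters $(\omega,b)$. A parameter function comes from a test function concentrated inside $\Omega$ if it is localized in $b$ and oscillates much faster in $b$ than in $\omega$.
\item With a common scale, the dual basis yields band-limited functions that interpolate on the parameter set. We shift their spectra and multiply them. The result nearly annihilates the network but detects a plane wave of frequency $O(L)$.
\item With arbitrary tanh weights, we select a feature whose weighted coefficient is maximal. Conditioning limits the number of its neighbors, so a polynomial of small degree isolates one of its complex poles. That pole cannot be cancelled, and it bounds the error from below.
\end{enumerate}

\section{Feature selection and upper bounds}\label{sec:upper}

\subsection{Selection by volume}
Part (b) of the next lemma is a form of the volume argument for strong rank-revealing factorizations \cite{GuEisenstat}.

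\begin{lemma}\label{lem:selection}
Let $Y$ be a subspace of dimension $n$ in a Hilbert space, and let $\eta>0$.
\begin{enumerate}
\item[(a)] Suppose that each of $g_1,\ldots,g_N$ has distance at least $\eta$ from the span of the others, and distance less than $\eta/(n+1)$ from $Y$. Then $N\le n$.
\item[(b)] Suppose that every element of a set $\mathcal D$ has norm at most $\Gamma$ and distance less than $\eta/(2n+2)$ from $Y$. Then there is a subset $G\subset\mathcal D$ with $N\le n$ elements whose span is within $2\eta$ of every element of $\mathcal D$. If $G$ is nonempty, its raw and normalized Gram condition numbers are at most $4N^2\Gamma^2/\eta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the first hypothesis gives $\|\sum_jc_jg_j\|\ge\eta\|c\|_\infty$. If $N>n$, the projections of $n+1$ of the vectors onto $Y$ satisfy a linear relation with $\|c\|_\infty=1$. The corresponding combination of the vectors has norm less than $\eta$, which is a contradiction.

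For (b), assign to a finite set $G\subset\mathcal D$ with Gram matrix $H$ the number
\[
 \Phi(G)=\eta^{-\#G}(\det H)^{1/2},\qquad\Phi(\emptyset)=1.
\]
Adjoining $g$ multiplies $\Phi$ by $\dist(g,\operatorname{span}G)/\eta$. By (a), a set with more than $n$ elements has a member whose removal does not decrease $\Phi$. Hence $\sup\Phi$ is finite, and some $G$ with $N\le n$ elements has $\Phi(G)\ge\frac12\sup\Phi$. Adjoining an element shows that every $g\in\mathcal D$ is within $2\eta$ of its span. Removing an element shows that each member has distance at least $\eta/2$ from the span of the others. Therefore $\lambda_{\min}(H)\ge\eta^2/(4N)$ and $\lambda_{\max}(H)\le N\Gamma^2$. After normalization, the same bounds hold with $\eta/\Gamma$ and $1$ in place of $\eta$ and $\Gamma$.
\end{proof}

\subsection{Plane-wave approximation}
\begin{proposition}\label{prop:plane}
Let $M$ be sufficiently large, $1\le t\le T\le M$, and $T\ge\log M$. There is a common-scale family with $N\le C(MT/t)^d$ features such that
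\[
 E(G;M)\le Ce^{-T},\qquad
 \max\{\kappa_2(H),\kappa_2(\widetilde H)\}\le CN^2M^{2m+4}e^{2T+4t}.
\]
\end{proposition}
\begin{proof}
Set $\eps=\sqrt t/M$ for $\sigma_G$ and $\eps=t/M$ otherwise, so that $1/M\le\eps\le1$. Let $\mathcal D$ consist of all features $g_{\omega,b}$ of this scale. Their norms are at most $\Gamma=CM^m$. Put $\eta=M^{-2}e^{-T-2t}$ and note that $\eta\ge e^{-5T}$.

\emph{Step 1: select the features.}
Each profile $u\mapsto\sigma((u-b)/\eps)$ is holomorphic and bounded by $Ce^t$ in the strip $|\im u|\le t/M$. Its $k$th Chebyshev coefficient on $[-R,R]$ is therefore at most $Ce^{t-ckt/M}$ \cite[Theorem~8.1]{Trefethen}. Derivatives through order $m$ of the $k$th Chebyshev polynomial are $O(k^{2m})$. Truncation at degree $\lceil C_1MT/t\rceil$ thus has $H^m$ error at most $CM^{2m+1}e^{t-cC_1T/2}$.

Let $Y$ be the space of polynomials of this degree on $\R^d$. Its dimension satisfies $n\le(3C_1MT/t)^d\le(3C_1e^{2T})^d$. For a large fixed $C_1$, the truncation error is less than $\eta/(2n+2)$. Lemma~\ref{lem:selection}(b) gives a family with the stated size and condition numbers. It is nonempty because $\|g_{\omega,0}\|_m\ge c\sqrt\eps>2\eta$.

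\emph{Step 2: integrate over the offsets.}
For $\sigma_G$ and $\sigma_D$, the distance $\vartheta(b)$ from $g_{\omega,b}$ to $V(G)$ is at most $2\eta$. For $|b|\ge R$, it is also at most $\|g_{\omega,b}\|_m\le CM^me^{-(|b|-R)/\eps}$. Since $T\le M$,
\begin{equation}\label{eq:offset-sum}
 \eps^{-1}\int_\R\vartheta(b)\dd b+\sup_{b\in\R}\sum_{j\in\mathbb Z}\vartheta(b+2j\eps)\le CM\eta.
\end{equation}
Write $\xi=\nu\omega$ with $0\le\nu\le M$. For the Gaussian,
\[
 e_\xi=\frac{e^{\eps^2\nu^2/4}}{\eps\sqrt\pi}\int_\R g_{\omega,b}\,e^{\ii\nu b}\dd b,
\]
so $\dist(e_\xi,V(G))\le CM\eta e^{t/4}\le Ce^{-T}$.

\emph{Step 3: treat the other two activations.}
Every tanh feature of scale $\eps$ is within $CM\eta$ of $V(G)$. This is immediate for $\sigma_T$. For $\sigma_D$ it follows from \eqref{eq:offset-sum} and the telescoping identities
\[
 1+\tanh(u+1)=\sum_{j\ge0}\sigma_D(u-2j),\qquad 2=\sum_{j\in\mathbb Z}\sigma_D(u-2j).
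\]
With $a=\pi\eps\nu/2\le\pi t/2$, the Fourier transform of $\sech^2$ gives
\[
 e_\xi(x)=\frac{\sinh a}{2a}\int_\R\eps^{-1}\sech^2\!\left(\frac{\omega\cdot x-b}{\eps}\right)e^{\ii\nu b}\dd b.
\]
Restricting the integral to $|b|\le R+C_2\eps T$ causes an $H^m$ error of at most $e^{-T}$ if $C_2$ is large. Integration by parts in $b$ writes the remaining part as a superposition of tanh features with total mass at most $CMte^{\pi t/2}\le CMe^{2t}$. Its distance from $V(G)$ is at most $CM^2e^{2t}\eta=Ce^{-T}$.
\end{proof}

\subsection{Sobolev approximation}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Proposition~\ref{prop:plane} with $t=\frac14\log M$ and $T=(s-m+d/2)\log M$, where $M$ is large in terms of $s$. The family has at most $C_sM^d$ features, and its condition numbers are at most $C_sM^{2s+3d+5}\le C_sM^{2s+6d}$.

Extend $u\in\mathcal U_s$ boundedly to $H^s(\R^d)$. Removing the frequencies $|\xi|>M$ changes it by at most $C_sM^{m-s}$ in $H^m$. The rest is a superposition of plane waves with total mass at most $C_sM^{d/2}$. Its distance from $V(G)$ is at most $C_sM^{d/2}e^{-T}=C_sM^{m-s}$. Now take $M=c_sN^{1/d}$. For bounded $N$, a single feature suffices after increasing $C_s$.
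\end{proof}

The selection can also be made within a given finite family. Theorem~2.1 of \cite{BD1} provides, for $\sigma\in\{\sigma_G,\sigma_D\}$ and large $M$, an explicit list of $N\asymp M^d$ features with the following property. Each $u\in\mathcal U_s$ has an approximant $V_c$ with
\[
 \|u-V_c\|_m\le C_sM^{m-s},\qquad\|c\|_1\le C_sM^{P_\sigma},
\]
where $P_G=\max\{1,\frac d2+\frac54-s\}$ and $P_D=\max\{1,\frac{d+3+\pi}2-s\}$.

\begin{corollary}[Deleting columns]\label{cor:delete}
This list has a target-independent subfamily $G$ with $\delta(G;\mathcal U_s)\le C_sM^{m-s}$ whose raw and normalized condition numbers are at most $C_sM^{2(s+d+P_\sigma)}$. It is obtained from the Gram matrix by $O_s(N\log N)$ insertions and deletions.
\end{corollary}
\begin{proof}
Take $\eta=M^{m-s-P_\sigma}$ and $\Gamma=CM^m$, and start from the empty set. Insert a feature whenever its distance from the current span exceeds $2\eta$. Delete a member whenever its distance from the span of the others is less than $\eta/2$. Each step at least doubles $\Phi$, and $\Phi\le(\Gamma/\eta)^N$. The process therefore stops within the stated number of steps, and the final set has the properties in Lemma~\ref{lem:selection}(b). The error increases by at most $2\eta\|c\|_1$.
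\end{proof}

\section{Interior test functions}\label{sec:test}

The lower bounds in Theorems~\ref{thm:common} and~\ref{thm:arbitrary} use conditioning only through the inequality
\begin{equation}\label{eq:minimal}
 |c_j|\,\|g_j\|_m\le\kappa_*(G)^{1/2}\|V_c\|_m.
\end{equation}
To prove it, let $D$ have diagonal entries $d_j$. Then $|c_j/d_j|^2\le\|V_c\|_m^2/\lambda_{\min}(DHD)$ and $d_j^2\|g_j\|_m^2\le\lambda_{\max}(DHD)$. Multiply these bounds and take the infimum over $D$.

\subsection{Active and remote features}
Call a feature \emph{active} if $|b|<2$ and $\eps<1$, and \emph{remote} otherwise. A remote feature can have a tiny norm and a huge coefficient. Their product is controlled by \eqref{eq:minimal}, and the next lemma shows that this is enough.

\begin{lemma}\label{lem:remote}
An active feature satisfies $\|g\|_0\ge c\sqrt\eps$, and $\|g\|_0\ge c$ if $\sigma=\sigma_T$. A remote feature is holomorphic in the unit ball of $\C^d$ and is bounded there by $C\|g\|_0$.
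\end{lemma}
\begin{proof}
By parity, assume $b\ge0$. The bounds for active features follow by integrating over the part of $B_4$ where $|\omega\cdot x-b|\le\eps$, or where $\omega\cdot x\le-1$ in the tanh case.

For a remote feature, put $u=(\zeta-b)/\eps$ with $\zeta\in\C$ and $|\zeta|<1$. Suppose first that $b<2$ and $\eps\ge1$. Then $|\im u|<1$ and $|u|<3/\eps$. For $\sigma_G$ and $\sigma_D$, we have $|\sigma(u)|\le C$ and $\|g\|_0\ge c$. For $\sigma_T$, both estimates hold with an additional factor $1/\eps$.

Now let $b\ge2$. Integration over the part of $B_4$ where $1\le\omega\cdot x\le2$ gives
\begin{equation}\label{eq:remote-norm}
 \|g\|_0\ge ce^{-(b-1)^2/\eps^2}\ \text{ for }\sigma_G,\qquad
 \|g\|_0\ge ce^{-2(b-1)/\eps}\ \text{ for }\sigma_D.
\end{equation}
With $t=\re\zeta$, we have
\[
 \re(\zeta-b)^2\ge(b-t)^2+t^2-1=(b-1)^2+2(1-t)(b-1-t)\ge(b-1)^2,
\]
which settles the Gaussian case. Moreover, $u$ lies in the sector $|\arg(-u)|\le\pi/6$, which contains no pole of $\sigma_D$ or $\sigma_T$. In this sector,
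\[
 |\sigma_D(u)|\le Ce^{-2|\re u|}\le Ce^{-2(b-1)/\eps},\qquad
 |\sigma_T(u)|\le C\min\{1,b/\eps\}.
\]
For $\sigma_T$, integration over $B_4\cap\{\omega\cdot x\le0\}$ gives $\|g\|_0\ge c\min\{1,b/\eps\}$.
\end{proof}

We also need a standard approximation of holomorphic functions.

\begin{lemma}\label{lem:band}
Let $X\subset\R^d$ be compact, and let $F$ be holomorphic and bounded by one on a complex neighborhood of $X$. For every $M\ge1$ there is a function $F_M=\int_{|\xi|\le M}a(\xi)e_\xi\dd\xi$ with $|a|\le C$ such that $|\partial^\alpha(F-F_M)|\le Ce^{-cM}$ on $X$ for $|\alpha|\le m$. The constants depend only on $X$, the neighborhood, and $m$.
\end{lemma}
\begin{proof}
By \cite[Theorem~1.4.2]{Hormander}, there are cutoffs $\chi_n$ that equal one near $X$, are supported in a fixed compact subset of the neighborhood, and satisfy $|\partial^\alpha\chi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$. Cauchy's estimates and integration by parts give $|\widehat{\chi_nF}(\xi)|\le C\min\{1,(C'n/|\xi|)^n\}$. Take $n=\lfloor M/(eC')\rfloor$ and truncate the inversion integral at $|\xi|=M$. For bounded $M$, take $F_M=0$.
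\end{proof}

\subsection{Test functions with a prescribed Radon transform}
Let $\gamma\in(0,10^{-2})$ be a small constant, to be fixed in the next two proofs. Let $\varphi(w,b)$ be continuous for $w\in\C^d$, $|w|<2$, and $b\in\R$, and holomorphic in $w$. Write $\widehat\varphi(w,n)$ for its Fourier transform in $b$. For an integer $k\ge d+1$ with $k+2\le\gamma\tau/10$, we call $\varphi$ \emph{$(\tau,k,\Theta)$-admissible} if
\begin{equation}\label{eq:admissible}
 \operatorname{supp}\widehat\varphi(w,\cdot)\subset[\tau,3\tau],\qquad
 |\varphi(w,b)|\le\Theta e^{\gamma\tau|\im w|}\min\{1,\gamma/|b|\}^{k+2}.
\end{equation}
Let $\mu$ be an entire function with $|\mu(n)|\le\mu_*$ for $|n|\le4\tau$. Define $\psi$ on $\R^d$ by
\begin{equation}\label{eq:psi}
 \widehat\psi(\xi)=\mu(|\xi|)\,\widehat\varphi(\xi/|\xi|,|\xi|).
\end{equation}
The next lemma is an approximate version of the Paley--Wiener theorem for the Radon transform \cite[Chapter~I]{Helgason}. Localized packets in the direction and offset variables have also been used for ReLU lower bounds \cite{Wang}.

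\begin{lemma}[Spatial concentration]\label{lem:concentration}
If $\gamma$ is sufficiently small, then
\[
 \|\psi\|_{L^\infty}\le C\Theta\mu_*\tau^d,\qquad
 \int_{|x|\ge1/4}|\psi|\dd x\le C\Theta\mu_*\tau^de^{-k}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:admissible}, $\widehat\varphi$ is of class $C^k$, and
\[
 |\partial_n^j\widehat\varphi(w,n)|\le4\Theta\gamma^{j+1}e^{\gamma\tau|\im w|}\qquad(0\le j\le k).
\]
The case $j=0$ gives the first estimate.

Fix $\xi_0$ with $\tau\le|\xi_0|\le3\tau$ and a real unit vector $v$. For complex $t$ with $|t|\le k/\gamma\le\tau/10$, put
\[
 n(t)=\bigl((\xi_0+tv)\cdot(\xi_0+tv)\bigr)^{1/2},\qquad w(t)=(\xi_0+tv)/n(t).
\]
These functions are holomorphic. They satisfy $|n(t)-n(0)|\le2|t|$ and $|w(t)-w(0)|\le4|t|/\tau$.

The $k$th derivative of $\mu(n(t))\widehat\varphi(w(t),n(t))$ at $t=0$ does not change if $\widehat\varphi(w,\cdot)$ is replaced by its Taylor polynomial of degree $k$ at $n(0)$. After this replacement, the function is holomorphic in $t$ and is bounded by
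\[
 C\Theta\mu_*\exp\bigl(\gamma\tau|\im w(t)|+\gamma|n(t)-n(0)|\bigr)\le C\Theta\mu_*e^{6k}.
\]
Cauchy's estimate on $|t|=k/\gamma$ gives $|\partial_v^k\widehat\psi|\le C\Theta\mu_*(e^6\gamma)^k$. Integrating by parts $k$ times with $v=x/|x|$, we obtain
\[
 |\psi(x)|\le C\Theta\mu_*\tau^d(e^6\gamma/|x|)^k.
\]
The second estimate follows if $\gamma\le1/(4e^7)$.
\end{proof}

We next compute the action of $\psi$ on a feature. Let $\varphi^\mu$ have Fourier transform $\mu(n)\widehat\varphi(w,n)$ in $b$. The Fourier slice theorem gives
\begin{equation}\label{eq:slice}
 \int_{\R^d}g\psi\dd x=\int_\R\sigma\!\left(\frac{t-b}{\eps}\right)\bigl[\varphi^\mu(\omega,t)+\varphi^\mu(-\omega,-t)\bigr]\dd t.
\end{equation}
Two choices of $\mu$ make this explicit. The first is the deconvolution multiplier $1/(\eps\widehat\sigma(-\eps n))$, namely
\begin{equation}\label{eq:mu}
 \mu(n)=\frac{e^{\eps^2n^2/4}}{\eps\sqrt\pi}\ \text{ for }\sigma_G,\qquad
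 \mu(n)=\frac{\sinh(\pi\eps n/2)}{\ii\pi\eps}\ \text{ for }\sigma_T.
\end{equation}
For features of scale $\eps$, it gives
\begin{equation}\label{eq:evaluation}
 \int_{\R^d}g\psi\dd x=\varphi(\omega,b)\pm\varphi(-\omega,-b),
\end{equation}
with the plus sign for $\sigma_G$ and the minus sign for $\sigma_T$.

The second choice is $\mu=1$ with $\sigma=\sigma_T$. Put $y=\pi\eps/2$ and expand $1/\sinh(yn)=2\sum_{l\ge0}e^{-(2l+1)yn}$ in \eqref{eq:transforms}. Since $\varphi(w,\cdot)$ extends to an entire function,
\begin{equation}\label{eq:poles}
 \int_{\R^d}g\psi\dd x=4\ii y\sum_{l\ge0}\bigl[\varphi(\omega,b+\ii(2l+1)y)-\varphi(-\omega,-b+\ii(2l+1)y)\bigr].
\end{equation}
This is a sum over the poles of the profile, and it is valid at every scale.

\subsection{The testing inequality}
From now through Section~\ref{sec:tanh}, $L$ is a sufficiently large integer with
\begin{equation}\label{eq:L}
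 N\le e^L,\qquad\kappa_*(G)\le e^L.
\end{equation}
Such an integer can be chosen comparable to $\log(2N\kappa_*(G))$. For a frequency $|\xi|\le L^5$, let $V_c$ be the orthogonal projection of $e_\xi$ onto $V(G)$, and put $\delta=\|e_\xi-V_c\|_m$. Since $\|V_c\|_m\le\|e_\xi\|_m\le e^{L/2}$, inequality \eqref{eq:minimal} gives
\begin{equation}\label{eq:coefficients}
 |c_j|\,\|g_j\|_0\le e^L.
\end{equation}

\begin{lemma}[Testing inequality]\label{lem:testing}
Suppose that $\sigma=\sigma_T$, or that $\eps_j\ge e^{-2L}$ for all $j$. Then the active coefficients satisfy $\sum|c_j|\le Ce^{3L}$. For every $\psi$ defined by \eqref{eq:psi},
\[
 \Bigl|\sum_{j\ \mathrm{active}}c_j\int_{\R^d}g_j\psi\dd x-\widehat\psi(-\xi)\Bigr|
 \le C\Theta\mu_*\tau^{2d}\bigl(\delta+e^{3L-k}\bigr).
\]
\end{lemma}
\begin{proof}
The coefficient bound follows from \eqref{eq:coefficients} and Lemma~\ref{lem:remote}. Write $V_c=V_{\mathrm{act}}+F$, where $F$ is the sum of the remote terms. The same two results give $|F|\le Ce^{2L}$ on the complex unit ball.

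Lemma~\ref{lem:band} provides a function $F_{\tau/2}$ with spectrum in $|\xi|\le\tau/2$ that is bounded by $C\tau^de^{2L}$ on $\R^d$. It differs from $F$ by at most $Ce^{2L-c_1\tau}$ on $B_{1/4}$. We fix $\gamma\le c_1$, so that $k\le c_1\tau$.

Since $\int F_{\tau/2}\psi=0$, the expression to be estimated is
\[
 \int_{\R^d}(V_{\mathrm{act}}+F_{\tau/2}-e_\xi)\psi\dd x.
\]
The factor in parentheses has $L^1(B_{1/4})$ norm at most $C(\delta+e^{2L-k})$. It is bounded by $C\tau^de^{3L}$ on $\R^d$. Apply Lemma~\ref{lem:concentration} inside and outside $B_{1/4}$.
\end{proof}

\section{Lower bounds for a common scale}\label{sec:common}

Let all features have scale $\eps$. The main step is to construct a function that is almost zero on the active parameters and equals one plus terms of high frequency.

For $\sigma_D$, we cannot divide by $\widehat\sigma_D$, because it has real zeros. We instead regard each feature as a difference of two tanh features. The enlarged parameter set may contain coincident points, but it is a union of translated and reflected copies of the original set. We annihilate each copy separately and multiply the results, as one does with Blaschke products for unions of interpolating sequences \cite[Chapter~VII]{Garnett}.

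\begin{proof}[Proof of Theorem~\ref{thm:common}]
\emph{Step 1: exclude very small scales.}
Suppose that $\eps<e^{-2L}$, and take $|\xi|=1$. For $r=c/N\le1/4$ with $c$ small, the slabs $|\omega_j\cdot x-b_j|\le2r$ do not cover $B_{1/2}$. Hence there is a ball of radius $r$ in $B_{3/4}$ whose distance from every hyperplane $\omega_j\cdot x=b_j$ is at least $r$.

On this ball, each $g_j$ differs from a constant by at most $C\eps^{-1/2}e^{-r/\eps}\|g_j\|_0$. For active features and for tanh features, this follows from the exponential tails of $\sigma$ and $\|g_j\|_0\ge c\sqrt\eps$. For the remaining features, it follows from \eqref{eq:remote-norm}. Since $N\le e^L\le\eps^{-1/2}$, the bound \eqref{eq:coefficients} shows that $V_c$ differs from a constant on the ball by at most
\[
 C\eps^{-3/2}\exp(-c\eps^{-1/2})\le e^{-2L}.
\]
The $L^2$ distance of $e_\xi$ from the constants on this ball is at least $cr^{1+d/2}$. Thus $\delta\ge r^{d/2}(cr-Ce^{-2L})\ge e^{-CL}$. We may now assume $\eps\ge e^{-2L}$.

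\emph{Step 2: choose the target.}
Let $T\ge4L$, and let $k\ge T$ be an even integer. Both will be fixed in Step 6 and will be $O(L)$. Put
\[
 \Xi=10(k+2)/\gamma,\qquad\chi(b)=e^{2\ii\Xi b}\sinc(b/\gamma)^{k+2},
\]
and choose $\xi$ with $|\xi|=2\Xi$. The function $\chi$ is $(\Xi,k,1)$-admissible. Its spectrum lies in $[1.9\,\Xi,2.1\,\Xi]$, and
\begin{equation}\label{eq:signal}
 \widehat\chi(2\Xi)=\int_\R\sinc(b/\gamma)^{k+2}\dd b\ge ck^{-1/2}.
\end{equation}

Set $p=2$ for $\sigma_G$ and $p=1$ otherwise, and let $\lambda=C_0T^{1/p}$. Fix a smooth cutoff $\zeta$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Let $\sigma^\flat$ have Fourier transform $\zeta(n/\lambda)\widehat\sigma(n)$. It is the convolution of $\sigma$ with a kernel of fixed $L^1$ norm. By \eqref{eq:transforms} and the growth bound for bounded band-limited functions, a large fixed $C_0$ gives
\begin{equation}\label{eq:flat}
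 \|(\sigma-\sigma^\flat)^{(j)}\|_{L^\infty(\R)}\le e^{-T},\qquad
 |(\sigma^\flat)^{(j)}(u)|\le Ce^{\lambda|\im u|}
\end{equation}
for $0\le j\le m$ and $u\in\C$.

\emph{Step 3: treat large scales.}
Suppose that $\eps\Xi\ge\lambda$. Take $\varphi=\chi$ and $\mu=1$. The spectrum of $\sigma^\flat(\cdot/\eps)$ lies in $[-\Xi,\Xi]$, so $\sigma$ can be replaced by $\sigma-\sigma^\flat$ in \eqref{eq:slice}. Hence $|\int g_j\psi|\le Ce^{-T}$. Lemma~\ref{lem:testing} and \eqref{eq:signal} give
\begin{equation}\label{eq:large-scale}
 ck^{-1/2}\le Ce^{3L-T}+C\Xi^{2d}\bigl(\delta+e^{3L-k}\bigr).
\end{equation}
In Steps 4 and 5, we assume that $\eps\Xi<\lambda$.

\emph{Step 4: construct an annihilating function.}
Let $g_j^*\in V(G)$ be the dual basis, so that $\langle g_i,g_j^*\rangle_m=\delta_{ij}$. For active $j$, inequality \eqref{eq:minimal} and Lemma~\ref{lem:remote} give $\|g_j^*\|_m\le Ce^{2L}$. Define
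\[
 q_j(w,b)=\Bigl\langle\sigma^\flat\!\Bigl(\frac{w\cdot x-b}{\eps}\Bigr),g_j^*\Bigr\rangle_m.
\]
This function is entire in $w$, and its spectrum in $b$ lies in $[-\lambda/\eps,\lambda/\eps]$. By \eqref{eq:flat} and $\eps\ge e^{-2L}$, for $|w|<2$ and real $b$,
\begin{equation}\label{eq:dual}
 |q_j(w,b)|\le e^{CL}e^{R\lambda|\im w|/\eps},\qquad
 |q_j(\omega_i,b_i)-\delta_{ij}|\le e^{CL-T}.
\end{equation}

Let $\varsigma$ range over $\{1,-1\}$. Let $h$ range over $\{\eps,-\eps\}$ for $\sigma_D$, and let $h=0$ otherwise. This gives at most four parameter sets
\[
 X_{\varsigma,h}=\{\varsigma(\omega_j,b_j+h):j\text{ active}\}.
\]
Put $\tau=10R\lambda/(\gamma\eps)$ and
\[
 Z(w,b)=\prod_{\varsigma,h}\Bigl(1-e^{\ii\tau b}\sum_{j\ \mathrm{active}}e^{-\ii\tau\varsigma(b_j+h)}q_j(\varsigma w,\varsigma b-h)\Bigr).
\]
By \eqref{eq:dual}, the factor with index $(\varsigma,h)$ is at most $e^{CL-T}$ in modulus on $X_{\varsigma,h}$. Every factor is at most $e^{CL}$ at real points. Consequently,
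\begin{equation}\label{eq:Z-small}
 |Z|\le e^{C_1L-T}\quad\text{on }\bigcup_{\varsigma,h}X_{\varsigma,h}.
\end{equation}
Expanding the product gives
\[
 Z=1+\sum_{l=1}^4e^{\ii l\tau b}Z_l,\qquad
 |Z_l(w,b)|\le e^{C_1L}e^{4R\lambda|\im w|/\eps},
\]
where $Z_l$ has spectrum in $[-4\lambda/\eps,4\lambda/\eps]$. The constant $C_1$ is independent of $T$ and $k$.

\emph{Step 5: test the network.}
Put $\varphi_0=\chi$ and $\varphi_l=\chi e^{\ii l\tau b}Z_l$ for $1\le l\le4$. Since $\Xi<\lambda/\eps$, the spectrum of $\varphi_l$ lies within $7\lambda/\eps\le\tau/2$ of $l\tau$. Also, $4R\lambda/\eps\le\gamma\tau/2$ and $\tau/2>2\Xi$. Hence $\varphi_l$ is $(l\tau/2,k,e^{C_1L})$-admissible for $l\ge1$.

Take the multiplier \eqref{eq:mu}, using the tanh multiplier for $\sigma_D$. It satisfies $|\mu(2\Xi)|\ge1$, and for $|n|\le8\tau$,
\[
 |\mu(n)|\le e^{2L}\exp(C\lambda^p)\le e^{CT}.
\]
We also have $\Xi\le\tau\le e^{CT}$. Let $\psi_l$ correspond to $\varphi_l$ through \eqref{eq:psi}, and put $\psi=\sum_{l=0}^4\psi_l$.

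Only $\widehat\psi_0$ is nonzero at $-\xi$, so $|\widehat\psi(-\xi)|\ge ck^{-1/2}$ by \eqref{eq:signal}. On the other hand, $\sum_l\varphi_l=\chi Z$. For an active feature, \eqref{eq:evaluation} expresses $\int g_j\psi$ as a signed sum of at most four values of $\chi Z$ on the sets $X_{\varsigma,h}$. By \eqref{eq:Z-small}, its modulus is at most $4e^{C_1L-T}$. Applying Lemma~\ref{lem:testing} to each $\psi_l$ and adding, we obtain
\begin{equation}\label{eq:small-scale}
 ck^{-1/2}\le e^{(C_1+4)L-T}+e^{C_2T}\bigl(\delta+e^{-k}\bigr),
\end{equation}
with $C_2$ independent of $T$ and $k$.

\emph{Step 6: fix the parameters.}
Take $T=(C_1+5)L$, and let $k$ be the least even integer with $k\ge(C_2+1)T$. In both \eqref{eq:large-scale} and \eqref{eq:small-scale}, the terms without $\delta$ are then $O(e^{-L})$. The left side is at least $cL^{-1/2}$. Therefore $\delta\ge e^{-CL}$ in both cases, and $|\xi|=2\Xi\le CL$.
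\end{proof}

\section{Lower bounds for arbitrary weights}\label{sec:arbitrary}

\subsection{Tanh networks}\label{sec:tanh}
When the scales differ, no single multiplier deconvolves all features, and we use the pole formula \eqref{eq:poles} instead. At high frequency, a narrow feature can outweigh a wide one even if its coefficient is very small. We control this by maximizing a weighted coefficient, in the manner of the maximal term in Wiman--Valiron theory \cite{Hayman}.

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Put $\Xi=L^4$ and choose $\xi$ with $|\xi|=2\Xi$. We may assume $\delta\le e^{-L}$.

List each active feature twice, as the \emph{entries} $(c_j,\omega_j,b_j,y_j)$ and $(-c_j,-\omega_j,-b_j,y_j)$, where $y_j=\pi\eps_j/2$. In this proof, $j$ runs over these at most $2e^L$ entries. They satisfy $|c_j|\le Ce^L$. For an admissible $\varphi$, put
\[
 \mathcal S(\varphi)=\sum_jc_jy_j\sum_{l\ge0}\varphi\bigl(\omega_j,b_j+\ii(2l+1)y_j\bigr).
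\]
We refer to the term $l=0$ as the first pole of the entry. Lemma~\ref{lem:testing} with $\mu=1$ and formula \eqref{eq:poles} give
\begin{equation}\label{eq:pole-test}
 \bigl|4\ii\mathcal S(\varphi)-\widehat\varphi(-\xi/|\xi|,2\Xi)\bigr|\le C\Theta\tau^{2d}\bigl(\delta+e^{3L-k}\bigr).
\end{equation}

\emph{Step 1: separate the parameters.}
The derivatives of $\tanh((\omega\cdot x-b)/\eps)$ with respect to $\omega$, $b$, and $\eps$ are bounded in $L^1(\Omega)$, uniformly in the parameters. Since $|\tanh|\le1$, the squared $L^2$ distance of two features is at most a constant times the distance of their parameters. By \eqref{eq:minimal} and Lemma~\ref{lem:remote}, each active feature has $L^2$ distance at least $ce^{-L/2}$ from the span of the other features. Hence any two distinct entries satisfy
\begin{equation}\label{eq:separation}
 |\omega_i-\omega_j|+|b_i-b_j|+|y_i-y_j|\ge ce^{-L}.
\end{equation}
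For the two entries of one feature, this is immediate.

\emph{Step 2: find a narrow feature near the origin.}
Put $h=\gamma/(30L)$ and $\varphi(b)=e^{2\ii\Xi b}\sinc(b/h)^{8L+2}$. This function is $(\Xi,8L,1)$-admissible, and $\widehat\varphi(2\Xi)\ge cL^{-3/2}$. Thus \eqref{eq:pole-test} gives $|\mathcal S(\varphi)|\ge cL^{-3/2}$.

In the upper half-plane, $|\varphi(z)|\le e^{-\Xi\im z}\min\{1,h/|z|\}^{8L}$. Since $y/(2\sinh\Xi y)\le e^{-\Xi y/2}$, entry $j$ contributes at most
\[
 |c_j|e^{-\Xi y_j/2}\min\{1,h/|b_j|\}^{8L}.
\]
The entries that violate at least one of the inequalities
\begin{equation}\label{eq:seed}
 |c_j|\ge e^{-2L},\qquad y_j\le6L^{-3},\qquad|b_j|\le3h
\end{equation}
therefore contribute $O(e^{-L})$ in total. Hence some entry satisfies \eqref{eq:seed}.

\emph{Step 3: choose a maximal entry.}
Let $A=A_0L^{d+2}$, where $A_0$ is a large integer to be fixed in Step 4. Put $\bar y_j=\max\{y_j,e^{-3L}\}$. Give the index $0$ to an entry that maximizes
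\[
 |c_j|\,\bar y_j^{-A}\exp\bigl(-A|b_j|/(3h)\bigr),
\]
and write $\bar y=\bar y_0$. By \eqref{eq:seed}, the maximum is at least $e^{-2L}(L^3/(6e))^A\ge1$. Since $|c_0|\le e^{2L}$ and $\bar y\ge e^{-3L}$, it follows that
\begin{equation}\label{eq:maximal}
 \bar y\le6e^2L^{-3},\qquad|c_0|\ge e^{-3AL},\qquad|b_0|\le12hL<\gamma/2.
\end{equation}

Set $\beta=\gamma/(4d)$ and
\[
 r_1=\bar y/\beta,\qquad r_2=5Lr_1,\qquad
 \Delta_j=\max\{|\omega_j-\omega_0|_\infty,|b_j-b_0|\}.
\]
By \eqref{eq:maximal}, $r_2/h=O(1/L)$. Maximality therefore gives
\begin{equation}\label{eq:comparison}
 |c_j|\le|c_0|(\bar y_j/\bar y)^Ae^{A/100}\qquad\text{if }\Delta_j<3r_2.
\end{equation}
Define the cluster
\[
 \mathcal C=\{j\ne0:\Delta_j<3r_1,\ \bar y/2\le y_j\le2\bar y\}.
\]

The truncation at $e^{-3L}$ leads to two cases. If $\bar y\le4e^{-3L}$, then \eqref{eq:separation} shows that every $j\ne0$ with $\Delta_j<3r_2$ has $y_j>2\bar y$. In this case $\mathcal C$ is empty. If $\bar y>4e^{-3L}$, then $y_0=\bar y$. In both cases,
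\begin{equation}\label{eq:thin}
 j\ne0,\quad\Delta_j<3r_2,\quad y_j<\bar y_j\qquad\Longrightarrow\qquad\bar y_j<\bar y/4.
\end{equation}

\emph{Step 4: count the cluster and annihilate its first poles.}
We claim that $J:=\#\mathcal C\le CL^{d+1}$, with $C$ independent of $A_0$. We may assume $y_0=\bar y$. For $j\in\mathcal C$, write
\[
 \frac{(\omega_j,-b_j)}{\eps_j}=t_j\frac{(\omega_0,-b_0)}{\eps_0}+v_j,\qquad v_j\perp(\omega_0,-b_0).
\]
The definition of $\mathcal C$ and the smallness of $\eps_0$ give $1/4\le t_j\le4$ and $|v_j|\le C$. Consider
\[
 u=t\,\frac{\omega_0\cdot x-b_0}{\eps_0}+v\cdot(x,1)
\]
as a function of the $d+1$ variables $(t,v)$. In a small fixed complex neighborhood of the indicated compact parameter set, we have $|\im u|\le1+|\re u|$ for all $x\in\Omega$. On this region of the $u$-plane, $\tanh u$ is holomorphic and bounded.

Cover the parameter set by a bounded number of small polydiscs. On each of them, a Taylor expansion of degree $CL$ in $(t,v)$ places all features within $e^{-L}$ of one subspace of $L^2(\Omega)$ of dimension at most $CL^{d+1}$. The entries of $\mathcal C$ come from distinct features, each at distance at least $ce^{-L/2}$ from the span of the others. Lemma~\ref{lem:selection}(a) proves the claim. We now fix $A_0$ so that $A\ge400JL$.

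Put $z_0=b_0+\ii\bar y$. For $j\in\mathcal C$, the points $(\omega_j,b_j+\ii y_j)$ and $(\omega_0,z_0)$ of $\C^{d+1}$ differ by at least $ce^{-L}$ in some coordinate, by \eqref{eq:separation}. Take the affine function of that coordinate which vanishes at the first point and equals one at the second. Let $P(w,z)$ be the product of these $J$ functions. Then $P(\omega_0,z_0)=1$, the polynomial $P$ vanishes at all first poles of the cluster, and
\begin{equation}\label{eq:P}
 |P(w,z)|\le e^{2JL}(1+|z|)^J\qquad(|w|<2).
\end{equation}

\emph{Step 5: construct the test function.}
Define $S(u)=\sinc(u/r_1)^A\sinc(u/r_2)^{5AL}$ and
\[
 \varphi(w,z)=e^{\ii A(z-z_0)/\bar y}P(w,z)\,S(z-z_0)\prod_{i=1}^dS(w_i-\omega_{0,i}).
\]
The spectrum of $S$ lies in $[-2\beta A/\bar y,2\beta A/\bar y]$, and \eqref{eq:sinc} gives
\begin{equation}\label{eq:S}
 |S(u)|\le e^{2\beta A|\im u|/\bar y}\min\{1,r_1/|u|\}^A\min\{1,r_2/|u|\}^{5AL}.
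\end{equation}

Put $\tau=A/(2\bar y)$ and $k=5AL-J-2$. We check that $\varphi$ is $(\tau,k,e^{2A})$-admissible. Its spectrum lies in $[\tau,3\tau]$, and $k+2\le\gamma\tau/10$ by \eqref{eq:maximal}. The required growth in $w$ follows from $2\beta\sqrt d\le\gamma/2$. Since $|b_0|,r_2\le\gamma/2$, for real $b$ we have
\[
 \min\{1,r_2/|b-z_0|\}\le\min\{1,\gamma/|b|\},\qquad1+|b|\le2\max\{1,|b|/\gamma\}.
\]
Together with \eqref{eq:P} and \eqref{eq:S}, these inequalities give the required decay in $b$.

Moreover, $2\Xi<\tau\le Ae^{3L}$. The target term in \eqref{eq:pole-test} thus vanishes, and
\begin{equation}\label{eq:S-upper}
 |\mathcal S(\varphi)|\le e^{3A}\bigl(\delta+e^{3L-k}\bigr).
\end{equation}

\emph{Step 6: show that the maximal entry dominates.}
For every entry and every $v\ge0$, the bounds \eqref{eq:P} and \eqref{eq:S}, with $A\ge400JL$ and $2\beta\le1/100$, give
\begin{equation}\label{eq:phi-pole}
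 |\varphi(\omega_j,b_j+\ii v\bar y)|\le\theta_j\exp\bigl(A(1.02-0.98v)\bigr).
\end{equation}
Here $\theta_j=1$ if $\Delta_j<3r_1$, $\theta_j=e^{-A}$ if $3r_1\le\Delta_j<3r_2$, and $\theta_j=e^{-5AL}$ if $\Delta_j\ge3r_2$.

Put $\varrho_j=y_j/\bar y$. The sum of the bounds \eqref{eq:phi-pole} over $l\ge l_0$ is geometric, and
\[
 y_j\bigl(1-e^{-1.96A\varrho_j}\bigr)^{-1}\le y_j+\bar y\le2.
\]
An entry with $\Delta_j\ge3r_2$ therefore contributes at most $e^{-4AL}$ to $\mathcal S(\varphi)$. By \eqref{eq:maximal}, this is at most $e^{-A}|c_0|\bar y$.

If $\Delta_j<3r_2$, then \eqref{eq:comparison} shows that the poles of entry $j$ with $l\ge l_0$ contribute at most
\[
 2e^{3L}\theta_je^{A\Upsilon}|c_0|\bar y,\qquad
 \Upsilon=\log(\bar y_j/\bar y)+1.03-0.98(2l_0+1)\varrho_j.
\]
If $j\ne0$ and $y_j<\bar y_j$, then \eqref{eq:thin} gives $\Upsilon\le-0.35$ for $l_0=0$. If $y_j=\bar y_j$, then $\bar y_j/\bar y=\varrho_j$, and elementary calculus gives
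\[
 \Upsilon\le\begin{cases}
 -1,&l_0=1,\\
 -0.15,&l_0=0\text{ and }\varrho_j\notin[1/2,2],\\
 0.06,&l_0=0\text{ and }\varrho_j\in[1/2,2].
 \end{cases}
\]
In the last case, an entry $j\ne0$ either has $\theta_j\le e^{-A}$ or belongs to $\mathcal C$. If it belongs to $\mathcal C$, then $\varphi$ vanishes at its first pole, and the bound for $l_0=1$ applies to the others. Hence all entries $j\ne0$ together contribute at most $Ce^{4L-0.15A}|c_0|\bar y$.

It remains to consider entry $0$. If $y_0=\bar y$, its first pole contributes exactly $c_0\bar y$, and the bound for $l_0=1$ controls its other poles. If $y_0<\bar y$, then $P=1$. Since $\sinc(\ii t)\ge1$ for real $t$, the values $\varphi(\omega_0,b_0+\ii v\bar y)$ are positive, and they are at least one for $v\le1$. At least $\bar y/(3y_0)$ indices $l$ satisfy $(2l+1)y_0\le\bar y$. The contribution of entry $0$ therefore has modulus at least $|c_0|\bar y/3$. In both cases,
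\[
 |\mathcal S(\varphi)|\ge\tfrac14|c_0|\bar y\ge\tfrac14e^{-3AL-3L}.
\]
Compare this with \eqref{eq:S-upper}. Since $k\ge5AL-A$, we obtain $\delta\ge e^{-4AL}=\exp(-4A_0L^{d+3})$.
\end{proof}

\subsection{A polynomial bound for all three activations}
Theorem~\ref{thm:common} controls the product $N\kappa_*$, so it gives no information about $\kappa_*$ at low approximation orders. The following estimate covers that range and allows arbitrary scales.

\begin{proposition}\label{prop:low}
Let $m=0$. There is $c_*>0$ such that every family with $E(G;M)\le c_*$, where $M\ge1$, satisfies $\kappa_*(G)\ge cM^{d-1}$.
\end{proposition}
\begin{proof}
Let $h_j=d_jg_j$ with $d_j>0$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix of the $h_j$. If $\Pi$ is the orthogonal projection onto $V(G)$, then
\begin{equation}\label{eq:frame}
 \lambda_{\min}\|\Pi f\|_0^2\le\sum_j|\langle f,h_j\rangle_0|^2\le\lambda_{\max}\|f\|_0^2.
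\end{equation}
Fix $\chi\in C_c^\infty(B_1)$ with integral one. For $n\in\mathbb Z^d$ with $|n|\le M$, put $f_n=\chi e_n$. Since $\langle f_n,e_n\rangle_0=1$, a small $c_*$ ensures $\|\Pi f_n\|_0\ge c$.

Let $n^\perp$ be the component of $n$ orthogonal to $\omega_j$. Integration by parts along the hyperplanes orthogonal to $\omega_j$ gives
\[
 |\langle f_n,h_j\rangle_0|\le C(1+|n^\perp|)^{-d}\|h_j\|_{L^1(B_2)}.
\]
Summing the first inequality in \eqref{eq:frame} over $n$ yields
\[
 cM^d\lambda_{\min}\le CM\sum_j\|h_j\|_{L^1(B_2)}^2.
\]

Next we show that
\[
 \|h_j\|_{L^1(B_2)}\le C\Bigl|\int_{B_2}h_j\dd x\Bigr|+C\Bigl|\int_{B_2}xh_j\dd x\Bigr|.
\]
This is clear for the positive activations. For $\sigma_T$, monotonicity of the profile gives
\[
 \int_{B_2}|h_j-h_j(0)|\dd x\le C\int_{B_2}(\omega_j\cdot x)(h_j-h_j(0))\dd x=C\omega_j\cdot\int_{B_2}xh_j\dd x,
\]
and the mean of $h_j$ then controls $h_j(0)$. Apply the second inequality in \eqref{eq:frame} to the restrictions of $1,x_1,\ldots,x_d$ to $B_2$. This gives $\sum_j\|h_j\|_{L^1(B_2)}^2\le C\lambda_{\max}$, and hence $\lambda_{\max}/\lambda_{\min}\ge cM^{d-1}$.
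\end{proof}

\section{Optimal growth orders}\label{sec:orders}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
For a family $G$, write $L=\log(2\,\#G\,\kappa_*(G))$.

\emph{Sobolev classes.}
The upper bound is Theorem~\ref{thm:upper}. Since $\|e_\xi\|_{H^s(\Omega)}\le C_s(1+|\xi|)^s$, Theorem~\ref{thm:common} gives
\[
 \delta(G;\mathcal U_s)\ge c_sL^{-s}e^{-CL}\ge c_s'(N\kappa_*(G))^{-C-1}
\]
for every common-scale family with at most $N$ features. If the error is at most $aN^{-(s-m)/d}$, then $\kappa_*(G)\ge c_{s,a}N^{c'(s-m)-1}$, where $c'$ is independent of $s$.

For $m=0$, we also have $E(G;M)\le C_saM^sN^{-s/d}$ for $M\ge1$. Proposition~\ref{prop:low} with $M=c_{s,a}N^{1/d}$ gives $\kappa_*(G)\ge c_{s,a}N^{1-1/d}$. If this value of $M$ is less than one, the same bound follows from $\kappa_*\ge1$. Finally, $\max\{1/2,c's-1\}\ge c(1+s)$.

\emph{Analytic classes.}
For $|\xi|\le M$, the function $e^{-CM}e_\xi$ belongs to $\mathcal A$. Hence
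\[
 \delta(G;\mathcal A)\ge e^{-CM}E(G;M).
\]
Theorem~\ref{thm:arbitrary} now proves (iii). For a common-scale family with at most $N$ features and error at most $\delta$, Theorem~\ref{thm:common} gives $\delta\ge(2N\kappa_*(G))^{-C'}$. If $\delta\le(2N)^{-2C'}$, then $\kappa_*(G)\ge\delta^{-1/(2C')}$.

For the upper bound in (ii), take $t=T=M$ in Proposition~\ref{prop:plane}. The family has at most $CM^d$ features and condition number at most $e^{CM}$. Lemma~\ref{lem:band} with $X=\overline\Omega$ gives
\[
 \delta(G;\mathcal A)\le Ce^{-cM}+CM^de^{-M}.
\]
Choose $M$ to be a large fixed multiple of $\log(1/\delta)$. The error is then at most $\delta$. The number of features is at most $N$ when $\delta\ge\exp(-cN^{1/d})$ with $c$ small.
\end{proof}

The table lists the resulting orders of $\log\kappa_*$ for $m=0$ and large $N$. The implied constants are independent of $s$, and $c>0$ is a small fixed constant.
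\begin{center}
\begin{tabular}{llll}
\hline
Hidden parameters & Class & Error & Best $\log\kappa_*$\\
\hline
Common scale & $\mathcal U_s$ & $O(N^{-s/d})$ & $\asymp(1+s)\log N$\\
Common scale & $\mathcal A$ & $\exp(-cN^{1/d})$ & $\asymp N^{1/d}$\\
Arbitrary & $\mathcal U_s$ & $O(N^{-s/d})$ & $\gtrsim\log N$\\
Arbitrary, tanh & $\mathcal A$ & $\exp(-N^a)$ & $\gtrsim N^{a/(d+3)}$\\
\hline
\end{tabular}
\end{center}
In particular, each fixed Sobolev order is compatible with polynomial conditioning. No single sequence of common-scale families has polynomial conditioning and the optimal order for every $s$.

\section{Conclusion}

The exponential condition numbers found in \cite{BD2} are not required for optimal Sobolev approximation. Polynomial growth is attainable on every bounded Lipschitz domain, and it can be reached by deleting columns from the explicit families of \cite{BD1}. Part of the ill-conditioning is nevertheless unavoidable. Among common-scale families, the best exponent is comparable to $1+s$, and the best condition number for analytic targets lies between two powers of the inverse error. For tanh networks, no choice of hidden weights gives spectral accuracy with polynomial conditioning.

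These lower bounds concern the Gram matrix and its diagonal rescalings. They do not limit regularized solvers, which can be accurate with an ill-conditioned representation \cite{AHP}, or preconditioners that combine different features.

Several questions remain open. We have not determined the optimal coefficient of $s$ in the exponent, or found closed formulas for well-conditioned parameters. For arbitrary tanh weights, the power $d+3$ in Corollary~\ref{cor:orders}(iii) cannot be replaced by a number below one, by part (ii). We do not know whether it can be replaced by one. An analogue of Theorem~\ref{thm:arbitrary} for Gaussian and tanh-difference features with arbitrary scales is also not proved here.

\end{document}
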